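\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}

\begin{document}
\title{Partial Participation Can Square the Round Count of FedADMM,\\ or Take Its Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedADMM is a version of the primal-dual method FedPD in which clients may skip rounds. We ask how skipping changes its speed on a fixed convex problem. If all clients participate with the same probability, it only rescales time, up to an absolute constant and however the clients are correlated within a round. If the probabilities differ, it can square the number of rounds needed to halve the error, and it can also reduce that number to its square root. Both effects occur for three clients with quadratic losses, one of which skips each round with probability one half. We bound the effect in terms of the spread of the probabilities and the ratio of smoothness to penalty. The bounds are sharp in both directions for probabilities within a factor two of each other.
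\end{abstract}

\section{Introduction}
Federated learning (FL)~\cite{fedavg} fits a shared model to data held by $n$ clients, of which only some can be reached in a given round. The underlying optimization problem is
\begin{equation}\label{eq:opt}
\min_{x\in\R^d}\ F(x)=\frac1n\sum_{i=1}^n f_i(x)+g(x).
\end{equation}
A method designed for full participation can be adapted to \emph{partial participation} by letting absent clients keep their variables. Wang, Marella and Anderson~\cite{fedadmm} adapt FedPD~\cite{fedpd} in this way. They show that the resulting method, FedADMM, is FedDR~\cite{feddr} in other variables. They deduce that the $\mathcal O(\varepsilon^{-2})$ complexity of FedPD survives whenever each client $i$ is selected with probability $p_i>0$.

That conclusion compares two worst cases, which need not occur on the same problem. We ask whether it holds problem by problem: \emph{is FedADMM just the full-participation method on a slower clock?} Fix the losses and the penalty $\eta$. Let $H_1$ be the number of rounds that full participation needs to halve the error from every starting state, and let $H$ be the corresponding number under sampling. One would expect $H_1/\pmax\lesssim H\lesssim H_1/\pmin$. Both inequalities turn out to be false. Let $L$ be a Lipschitz constant of the gradients $\nabla f_i$, with $L=\infty$ allowed, and put
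\begin{equation}\label{eq:Phi}
\delta=1-\frac{\pmin}{\pmax},\qquad s=\frac L\eta,\qquad \Phi(h)=h+\min\{\delta^2h^2,\ s\}.
\end{equation}
We prove the following, with absolute constants throughout.
\begin{enumerate}
\item On every convex problem, the marginals $p_i$ determine $H$ up to a constant factor. If they all equal $\rho$, then $H\asymp H_1/\rho$ (Theorem~\ref{thm:marg}).
\item On every convex problem, $\pmin H\lesssim\Phi(H_1)$ and $H_1\lesssim\Phi(\pmax H)$ (Theorem~\ref{thm:main}).
\item For $\eta\ge3L$, the expected inequalities hold for the Lagrangian gap even with nonconvex $f_i$, provided that $F$ is convex (Theorem~\ref{thm:nc}).
\item Both bounds in point 2 are attained, for all $\delta\le1/2$ and $s\ge1$, by three quadratic losses with $g\equiv0$ (Theorem~\ref{thm:sharp}). In particular, letting one client skip each round with probability $1/2$ turns $\Theta(m)$ rounds into $\Theta(m^2)$ on one problem, and $\Theta(m^2)$ rounds into $\Theta(m)$ on another.
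\end{enumerate}
The mechanism is resonance. Slow modes of ADMM can be oscillations between the model and the multipliers, and their frequencies depend on the $p_i$. When two frequencies coincide, a combination of the two modes can avoid the curvature that damps each of them.

\subsection{Related Work}
\textbf{Randomized ADMM and DRS:} Almost sure convergence of ADMM and Douglas-Rachford splitting (DRS) with random block updates is due to~\cite{ibch,cp1}. The closest results to ours transfer a \emph{one-step} property of the full iteration to the random one. Combettes and Pesquet~\cite{cp2} assume a strict contraction. Bastianello et al.~\cite{bast} assume an error bound with constant $M$, and their rate amounts to $H\lesssim M^2/\pmin$. Both papers note that their upper bounds agree with the intuition that more frequent updates give faster convergence. Our comparison is two-sided and concerns the actual speeds. The difference can be large. On the problem of Theorem~\ref{thm:sharp}(a) with $s=m^2$, any bound $H\le C(\text{problem})/\pmin$ valid for all samplings has $C(\text{problem})\gtrsim m^2$. For equal marginals, Theorem~\ref{thm:marg} gives the true order $m/\pmin$.

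\textbf{Federated Learning:} The analyses in~\cite{fedadmm,fedpd,feddr} give bounds over classes of smooth problems. So does the recent work of Dai and Yan~\cite{daiyan} on FedDyn and SCAFFOLD with a strongly convex average. These results use penalties at least of order $L$. For convex problems, Theorem~\ref{thm:main} shows that resonance has no effect in that range.

\textbf{Tools:} Cortild, Cartis and Peypouquet~\cite{ccp} also compare a stochastic fixed-point iteration with a deterministic one started at the same point. Lemma~\ref{lem:shadow} is a comparison of this kind in which either trajectory controls the error. We use a resolvent estimate that goes back to Brezis~\cite{brezis}, a form of Wei's quantitative Gearhart--Pr\"uss theorem~\cite{wei}, and the standard descent estimate for nonconvex DRS~\cite{lipong,tp}. The versions that we need are proved below. Slow rotation of DRS on nearly parallel subspaces is well known~\cite{friedrichs}, and damping through coupling is the idea behind hypocoercivity~\cite{villani}.

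\section{Preliminaries and Problem Formulation}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Unmarked norms are Euclidean.

\begin{assume}\label{as:cvx}\textbf{(Convexity)}
The functions $f_i$ and $g$ are proper, closed and convex, and $0\in\frac1n\sum_i\partial f_i(x^\star)+\partial g(x^\star)$ for some $x^\star$.
\end{assume}
\begin{assume}\textbf{(Proper sampling)}
The active sets $\mathcal S_k\subseteq[n]$ are independent and identically distributed, and $p_i=\mathbb P(i\in\mathcal S_k)>0$ for all $i$.
\end{assume}
Assumption~\ref{as:cvx} is in force everywhere except in Theorem~\ref{thm:nc}. For $y=(y_1,\dots,y_n)\in\R^{nd}$ we put $Py=(p_iy_i)_i$. We use the inner product $\ip{y}{y'}_p=\sum_i\ip{y_i}{y_i'}/p_i$ and its norm $\|\cdot\|_p$.

\section{The FedADMM Algorithm}
\subsection{Douglas-Rachford form}
We take the local problems to be solved exactly. A round of FedADMM is then
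\[
\begin{cases}
x_i^{k+1}=\prox_{f_i/\eta}(\bar x^k-z_i^k/\eta),\quad z_i^{k+1}=z_i^k+\eta(x_i^{k+1}-\bar x^k), & i\in\mathcal S_k,\\
x_i^{k+1}=x_i^k,\quad z_i^{k+1}=z_i^k, & i\notin\mathcal S_k,\\
\bar x^{k+1}=\prox_{g/\eta}\big(\frac1n\sum_i(x_i^{k+1}+z_i^{k+1}/\eta)\big).
\end{cases}
\]
For $g\equiv0$ and $\mathcal S_k=[n]$ this is FedPD with communication in every round. After dividing all functions by $\eta$, we may and do assume $\eta=1$ and $L=s$. To $y\in\R^{nd}$ we associate
\begin{gather*}
x_i=\prox_{f_i}(y_i),\qquad u_i=y_i-x_i\in\partial f_i(x_i),\qquad \bar x=\prox_g\Big(\frac1n\sum_i(x_i-u_i)\Big),\\
R_i(y)=x_i-\bar x,\qquad v=\frac1n\sum_i(R_i(y)-u_i)\in\partial g(\bar x).
\end{gather*}
The substitution $y_i=x_i-z_i$ of~\cite[Theorem 1]{fedadmm} turns FedADMM into
\begin{equation}\label{eq:iter}
y_i^{k+1}=y_i^k-1_{\{i\in\mathcal S_k\}}R_i(y^k).
\end{equation}
This requires $x_i=\prox_{f_i}(y_i)$, which holds from the first update of client $i$ onwards. We count rounds from such a state.

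Let $\Delta$ denote the difference between quantities associated with two points. Expanding $y_i=R_i+\bar x+u_i$ and using monotonicity of subdifferentials gives
\begin{equation}\label{eq:firm}
\ip{\Delta R}{\Delta y}=\|\Delta R\|^2+\sum_i\ip{\Delta x_i}{\Delta u_i}+n\ip{\Delta\bar x}{\Delta v}\ \ge\ \|\Delta R\|^2 .
\end{equation}

\subsection{Halving time}
The set $Y^\star=\{y:R(y)=0\}$ of primal-dual solutions is closed, convex and nonempty. We exclude the trivial case $Y^\star=\R^{nd}$. Let $\dist_p(y)$ be the distance to $Y^\star$ in $\|\cdot\|_p$, and let $\dist(y)$ be the Euclidean distance. For $y^\star\in Y^\star$, one round changes $\|y-y^\star\|_p^2$ by $\|R(y)\|^2-2\ip{R(y)}{y-y^\star}$ in expectation. Hence, by~\eqref{eq:firm},
\begin{equation}\label{eq:fejer}
\E[\dist_p(y^{k+1})^2\mid y^k]\le\dist_p(y^k)^2-\|R(y^k)\|^2 .
\end{equation}
\begin{define}\textbf{(Halving time)}
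$H$ is the least $k$ such that $\E\dist_p(y^k)^2\le\frac14\dist_p(y^0)^2$ for every $y^0$, and $H=\infty$ if there is none. $H_1$ is its value under full participation.
\end{define}
By the Markov property, $\E\dist_p(y^k)^2\le4^{-\lfloor k/H\rfloor}\dist_p(y^0)^2$.

\section{From FedADMM to a Mean Flow}
For a positive vector $p$, the \emph{$p$-flow} is
\[
\dot w=-A(w),\qquad A=PR .
\]
By~\eqref{eq:firm}, $A$ is monotone and $\pmax$-Lipschitz for $\ip\cdot\cdot_p$. The distance between two trajectories is therefore nonincreasing. In particular, $\|w(t+h)-w(t)\|_p$ and $\|\dot w(t)\|_p$ are nonincreasing in $t$. Also by~\eqref{eq:firm},
\begin{equation}\label{eq:diss}
\dist_p(w(t))^2+2\int_0^t\|R(w)\|^2\le\dist_p(w(0))^2 .
\end{equation}
Let $\tau(p)$ be the least $t$ such that $\dist_p(w(t))\le\frac12\dist_p(w(0))$ for every trajectory. Let $M(p)$ be the least constant such that $\dist_p(y)\le M(p)\|A(y)\|_p$ for all $y$. Either may be infinite. Note that $\tau(cp)=\tau(p)/c$. We write $\one=(1,\dots,1)$.

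\begin{lem}\label{lem:basic}
For every positive $p$,
\[
\frac{M(\one)}{\pmax}\le M(p)\le\frac{M(\one)}{\pmin},\qquad \frac1{\pmax}\le M(p)\le2\tau(p),\qquad \tau(p)\le\frac{2M(\one)^2}{\pmin}.
\]
\end{lem}
\begin{proof}
The first pair follows from $\|A\|_p^2=\sum_ip_i\|R_i\|^2$ and $\dist^2/\pmax\le\dist_p^2\le\dist^2/\pmin$. The second follows from the Lipschitz bound on $A$ and from
$\frac12\dist_p(w(0))\le\|w(\tau)-w(0)\|_p\le\tau\|A(w(0))\|_p$.
For the last bound, insert $\|R\|^2\ge\pmin\dist_p^2/M(\one)^2$ into~\eqref{eq:diss}. Since $\dist_p(w(t))$ is nonincreasing, this gives $(1+2t\pmin/M(\one)^2)\dist_p(w(t))^2\le\dist_p(w(0))^2$.
\end{proof}

The next lemma shows that FedADMM and the flow can move apart only if both make progress.

\begin{lem}\label{lem:shadow}
If $y^0=w(0)$, then for every $k$,
\[
\E\|y^k-w(k)\|_p^2\le\min\Big\{\sum_{j<k}\E\|R(y^j)\|^2,\ \ 3\int_0^k\|R(w)\|^2\Big\}.
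\]
\end{lem}
\begin{proof}
Condition on $y^j$. Put $a=R(y^j)$ and $b=R(w(j+\sigma))$ for $\sigma\in[0,1]$. By~\eqref{eq:firm},
\[
\frac{d}{d\sigma}\|y^j-\sigma Pa-w(j+\sigma)\|_p^2\le-2\|a-b\|^2+2\sigma\ip{a-b}{Pa}\le-\tfrac32\|a-b\|^2+2\sigma^2\|Pa\|^2 .
\]
The integral of the last term is at most $\sum_ip_i\|a_i\|^2$. The vector $y^{j+1}-(y^j-Pa)$ has mean zero. Its expected squared $p$-norm is $\sum_i(1-p_i)\|a_i\|^2$, whatever the correlations between clients. Thus
\[
\E\big[\|y^{j+1}-w(j+1)\|_p^2\mid y^j\big]-\|y^j-w(j)\|_p^2\le\int_0^1\big(\|a\|^2-\tfrac32\|a-b\|^2\big)\,d\sigma .
\]
The integrand is at most $\|a\|^2$, and by Young's inequality it is at most $3\|b\|^2$. Sum over $j$.
\end{proof}

\section{Theoretical Analysis}
\subsection{Only the marginals matter}
\begin{thm}\label{thm:marg}\textbf{(Equivalence of rates)}
Every proper sampling satisfies $\tau(p)/14\le H\le28\,\tau(p)$. In particular, if all $p_i$ equal $\rho$, then $H\asymp H_1/\rho$.
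\end{thm}
\begin{proof}
Start both processes at a point $y$ with $D=\dist_p(y)>0$. Put $\alpha=(\E\dist_p(y^k)^2)^{1/2}/D$ and $\beta=\dist_p(w(k))/D$. Minkowski's inequality, Lemma~\ref{lem:shadow}, \eqref{eq:fejer} and~\eqref{eq:diss} give
\[
(\alpha-\beta)^2\le\min\{1-\alpha^2,\ \tfrac32(1-\beta^2)\}.
\]
Since $0.45^2>\frac32(1-0.95^2)$, if one of $\alpha,\beta$ is at most $1/2$ then the other is at most $0.95$. This holds for every $y$, and $0.95^{14}<1/2$. Taking $k=H$ and $k=\lceil\tau(p)\rceil$ gives $\tau(p)\le14H$ and $H\le14\lceil\tau(p)\rceil$. Finally, $\tau(p)\ge1/2$ by Lemma~\ref{lem:basic}, and $\tau(\rho\one)=\tau(\one)/\rho$.
\end{proof}

Local and sublinear rates are inherited as well, so the comparison is informative when $H_1=\infty$.

\begin{coro}
Let all $p_i$ equal $\rho$, let $a>0$, and let $\mathcal B$ be closed. Suppose that full participation achieves $\dist(y^t)\le ct^{-a}$ for all $t\ge1$ and $y^0\in\mathcal B$. Let $E_k$ be the event that the sampled iterates $y^0,\dots,y^k$ lie in $\mathcal B$. Then, with $C_a$ depending only on $a$,
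\[
e_k:=\big(\E[\dist(y^k)^21_{E_k}]\big)^{1/2}\le C_a(c+e_0)(\rho k)^{-a}.
\]
\end{coro}
\begin{proof}
Put $k_t=\lceil t/\rho\rceil$. With equal marginals, $\|R(w)\|$ is nonincreasing. Applying Lemma~\ref{lem:shadow} to both samplings therefore gives
$(\E\dist(y^{k_t})^2)^{1/2}\le ct^{-a}+(\sqrt3+\sqrt6)\sqrt t\,\|R(y^0)\|$ for $y^0\in\mathcal B$.
By~\eqref{eq:fejer}, $e_{k+1}^2\le e_k^2-\rho\,\E[\|R(y^k)\|^21_{E_k}]$. So among $\Lambda k_t$ consecutive indices starting at $j$, one has $\E[\|R(y^k)\|^21_{E_k}]\le e_j^2/(\Lambda t)$. Restarting there yields
\[
e_{j+(\Lambda+1)k_t}\le ct^{-a}+5\Lambda^{-1/2}e_j .
\]
Choose an integer $\Lambda$ with $5\Lambda^{-1/2}\le2^{-a-1}$ and apply this with $t=1,2,\dots,2^{l-1}$. After at most $2(\Lambda+1)2^l/\rho$ rounds, $e_k\le2^{-al}(e_0+2^{a+1}c)$.
\end{proof}
If $\mathcal B$ is a ball of radius $r$ about $y^\star\in Y^\star$, the supermartingale maximal inequality bounds the probability of ever leaving it by $\|y^0-y^\star\|^2/r^2$.

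\subsection{Unequal marginals}
Smoothness damps the multipliers $u$, but it does not directly damp the models $x$. The main step is to show that, at every time lag, $x$ cannot oscillate much more than $u$.

\begin{lem}\label{lem:equi}
For every positive $p$, $\ \tau(p)\le1024\,(M(p)+s/\pmin)$.
\end{lem}
\begin{proof}
We may assume that $M=M(p)$ and $s$ are finite. Fix a trajectory $w$, let $D=\dist_p(w(0))$, and let $y^\star\in Y^\star$ attain this distance. Replace $f_i$ by $f_i(x^\star+\cdot)-f_i(x^\star)-\ip{u_i^\star}{\cdot}$, and treat $g$ likewise using $v^\star$. Since $\sum_iu_i^\star+nv^\star=0$, this only translates $y$. So we may assume that $y^\star=0$, and that $f_i$ and $g$ are nonnegative and vanish at $0$. By~\eqref{eq:firm},
\[
\mathcal E(t):=\ip{R}{w}=\|R\|^2+\sum_i\ip{x_i}{u_i}+n\ip{\bar x}{v}
\]
is a sum of nonnegative terms, where all quantities are evaluated at $w(t)$. Consequently $\int_0^\infty\mathcal E\le D^2/2$ and $\|x\|_p^2+\|u\|_p^2\le\|w\|_p^2\le D^2$.

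\emph{Step 1: an inequality between two times.} Let $f\ge0$ be convex with $f(0)=0$, and let $b\in\partial f(a)$ and $b'\in\partial f(a')$. Then
$\ip a{b'}\le f(a)-f(a')+\ip{a'}{b'}\le\ip ab+\ip{a'}{b'}$.
Applying this to each $f_i$ and to $g$ gives
\[
\ip{x(t)}{u(t')}+n\ip{\bar x(t)}{v(t')}\le\mathcal E(t)+\mathcal E(t')-\|R(t)\|^2-\|R(t')\|^2 .
\]
By the formula for $v$, the left side equals $\ip{R(t)}{u(t')}+\ip{x(t)-R(t)}{R(t')}$. Since $\dot w=-PR$, we obtain
\begin{equation}\label{eq:two}
-\ip{\dot w(t)}{u(t')}_p-\ip{x(t)}{\dot w(t')}_p\le\mathcal E(t)+\mathcal E(t').
\end{equation}

\emph{Step 2: displacement at lag $h$.} Write $\Delta_ha(t)=a(t+h)-a(t)$ and $U(t)=\int_t^{t+h}u$. Integrate~\eqref{eq:two} over $t'\in[t,t+h]$ and $t\in[0,T]$. Integrating the first term by parts and using $w=x+u$ gives
\[
\int_0^T\big(\ip u{\Delta_hu}_p-\ip x{\Delta_hx}_p\big)\le hD^2+\big[\ip wU_p\big]_0^T\le3hD^2 .
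\]
For $a\in\{x,u\}$ we have $2\ip a{\Delta_ha}_p=\Delta_h(\|a\|_p^2)-\|\Delta_ha\|_p^2$ and $|\int_0^T\Delta_h(\|a\|_p^2)|\le hD^2$. Hence
\[
\int_0^T\|\Delta_hx\|_p^2\le\int_0^T\|\Delta_hu\|_p^2+8hD^2 .
\]
Cocoercivity of $\nabla f_i$ gives $\|u_i\|^2\le s\ip{x_i}{u_i}$, so $\int_0^T\|\Delta_hu\|_p^2\le4\int_0^\infty\|u\|_p^2\le2sD^2/\pmin$. Since $\|\Delta_hw\|_p$ is nonincreasing,
\begin{equation}\label{eq:lag}
\|w(T+h)-w(T)\|_p^2\le\frac2T\int_0^T\big(\|\Delta_hx\|_p^2+\|\Delta_hu\|_p^2\big)\le\frac{16(h+s/\pmin)D^2}{T}.
\end{equation}

\emph{Step 3: from displacement to distance.} Let $b=w(T)$ and $\epsilon=\max_{0\le h\le M}\|w(T+h)-b\|_p$. By Minty's theorem there is a point $b'$ with $b'+MA(b')=b$. Put $r=\|b-b'\|_p$. Then $\dist_p(b')\le M\|A(b')\|_p=r$, so $\dist_p(b)\le2r$. On $[T,T+M]$, monotonicity gives
\[
\frac{d}{dt}\tfrac12\|w-b'\|_p^2\le-\ip{A(b')}{w-b'}_p\le-\frac{r^2-r\epsilon}{M}.
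\]
The total change of $\frac12\|w-b'\|_p^2$ over this interval is at least $\ip{b-b'}{w(T+M)-b}_p\ge-r\epsilon$. Therefore $r\le2\epsilon$ and $\dist_p(b)\le4\epsilon$. For $T=1024(M+s/\pmin)$, \eqref{eq:lag} gives $\epsilon\le D/8$.
\end{proof}

\begin{thm}\label{thm:main}\textbf{(Partial versus full participation)}
With $\Phi$ as in~\eqref{eq:Phi}, every proper sampling satisfies
\[
\pmin H\lesssim\Phi(H_1)\qquad\text{and}\qquad H_1\lesssim\Phi(\pmax H).
\]
\end{thm}
\begin{proof}
We have $\Phi(Ch)\le C^2\Phi(h)$ for $C\ge1$. By Theorem~\ref{thm:marg} and scaling, it suffices to take $\pmax=1$ and show that $\pmin\tau(p)\lesssim\Phi(\tau(\one))$ and $\tau(\one)\lesssim\Phi(\tau(p))$. Lemmas~\ref{lem:basic} and~\ref{lem:equi} give
\[
M(\one)\le2\min\{\tau(\one),\tau(p)\},\qquad \max\{\pmin\tau(p),\tau(\one)\}\lesssim\min\{M(\one)+s,\ M(\one)^2\}.
\]
This proves the bounds with $h+s$ in place of $\Phi(h)$. If $\delta>1/2$, it also proves those with $h+\delta^2h^2$.

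Now let $\delta\le1/2$, and let $(q,q')$ be $(p,\one)$ or $(\one,p)$. It remains to show that $\tau(q')\lesssim\tau(q)+\delta^2\tau(q)^2$. The two norms are within a factor $\sqrt2$ of each other. Let $w'$ follow the $q'$-flow, and put $D=\dist_{q'}(w'(0))$, $h=3\tau(q)$ and $K=\lfloor32\delta^2h\rfloor+1$. By~\eqref{eq:diss}, some interval $I=[t_0,t_0+h]\subseteq[0,Kh]$ has $\int_I\|R(w')\|^2\le D^2/(2K)$.

Let $w$ follow the $q$-flow with $w(t_0)=w'(t_0)$. The curve $w'$ solves the same equation up to a forcing term of $q$-norm at most $\sqrt2\,\delta\|R(w')\|$. By monotonicity and Cauchy--Schwarz,
\[
\|w'(t_0+h)-w(t_0+h)\|_q\le\sqrt2\,\delta\int_I\|R(w')\|\le\delta D\sqrt{h/K}\le D/\sqrt{32}.
\]
Three halvings give $\dist_q(w(t_0+h))\le\sqrt2D/8$. Hence $\dist_{q'}(w'(t_0+h))\le D/4+D/4$, and $\tau(q')\le Kh$.
\end{proof}

\begin{remark}
Since $\Phi(h)\le(1+\delta\sqrt s)h$, the expected inequalities fail by at most a factor of order $1+\delta\sqrt{L/\eta}$. If the marginals are known, the slowdown can be avoided. Let client $i$ accept each invitation with probability $\pmin/p_i$. Theorem~\ref{thm:marg} then gives $H\asymp H_1/\pmin$.
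\end{remark}

\subsection{Nonconvex losses}
For nonconvex $f_i$, distances need not decrease. We measure progress by the Lagrangian gap
\[
\varphi(y)=\sum_i\Big(f_i(x_i)+\ip{u_i}{\bar x-x_i}+\tfrac12\|\bar x-x_i\|^2\Big)+ng(\bar x)-n\inf F .
\]
Let $H^\varphi$ be the least $k\ge1$ with $\E\varphi(y^k)\le\varphi(y^0)/2$ for all $y^0$, and let $H_1^\varphi$ be its value under full participation.

\begin{thm}\label{thm:nc}\textbf{(Large penalties)}
Let each $f_i$ have an $L$-Lipschitz gradient, let $g$ be proper, closed and convex, and let $F$ be convex and bounded below. If $\eta\ge3L$, then $\pmin H^\varphi\lesssim H_1^\varphi\lesssim1+\pmax H^\varphi$.
\end{thm}
\begin{proof}
Let $\Lambda\in[1,\infty]$ be the least constant with $\varphi\le\Lambda\|R\|^2$ everywhere. It does not depend on the sampling, so it suffices to prove $\pmin H^\varphi\lesssim\Lambda\lesssim1+\pmax H^\varphi$ for every sampling.

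An active client minimizes its term of $\varphi$ over $x_i$ with $u_i$ and $\bar x$ fixed. That term is $(1-s)$-strongly convex. Updating $u_i$ then adds $\|\Delta u_i\|^2\le s^2\|\Delta x_i\|^2$, and the server minimizes over $\bar x$. As $s\le1/3$ and $\|R_i\|\le\frac43\|\Delta x_i\|$,
\begin{equation}\label{eq:desc}
\varphi(y^{k+1})\le\varphi(y^k)-\tfrac18\sum_{i\in\mathcal S_k}\|R_i(y^k)\|^2 .
\end{equation}
Smoothness also gives $0\le\varphi-n(F(\bar x)-\inf F)\le\|R\|^2$, so $\varphi\ge0$. Thus~\eqref{eq:desc} implies $\pmin H^\varphi\lesssim\Lambda$.

For the other bound, let $k=H^\varphi$, $\varphi_0=\varphi(y^0)$ and $r=\|R(y^0)\|$. By~\eqref{eq:desc}, $\sum_{j,i}p_i\E\|R_i(y^j)\|^2\le8\varphi_0$. Splitting $y^k-y^0$ into the drift $-\sum_{j<k}PR(y^j)$ and a martingale gives
$\E\|y^k-y^0\|\le\sqrt{8\varphi_0}\,(\sqrt{\pmax k}+1)$.
The map $y\mapsto\sqrt n\,\bar x$ is $2$-Lipschitz. The vector $\frac1n\sum_i(\nabla f_i(\bar x)-u_i+R_i)$ is a subgradient of $F$ at $\bar x$, of norm at most $\frac43\|R\|/\sqrt n$. By convexity of $F$,
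\[
\tfrac12\varphi_0\le r^2+n\,\E[F(\bar x^0)-F(\bar x^k)]\le r^2+\tfrac83r\sqrt{8\varphi_0}\,(\sqrt{\pmax k}+1).
\]
Hence $\varphi_0\lesssim(1+\pmax k)r^2$.
\end{proof}

\section{Extremal Examples}
We now show that Theorem~\ref{thm:main} cannot be improved for $\delta\le1/2$. In all examples $n=3$ and $g\equiv0$, so $H_1$ is the halving time of FedPD.

\begin{thm}\label{thm:sharp}\textbf{(Slowdown and speedup)}
Let $m,s\ge1$ and $\delta_0\in(0,1/2]$. Each of the following holds on some problem with three convex quadratic losses, $g\equiv0$, $L/\eta\le s$ and a unique minimizer.
\begin{enumerate}
\item[(a)] $H_1\asymp m$, and every sampling with $\delta\le1/2$ has $\pmin H\asymp m+\min\{\delta^2m^2,s\}$.
\item[(b)] $H_1\asymp m+\min\{\delta_0^2m^2,s\}$, and every sampling with $\delta\le1/2$ and $|p_1-p_2|\ge\delta_0\pmax$ has $\pmax H\asymp m$. Here $d\le5$.
\end{enumerate}
\end{thm}
In both parts the problem is fixed before the sampling, so neither effect needs finely tuned probabilities.

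Our losses are quadratic forms with a positive definite sum. Then $Y^\star=\{0\}$ and
\[
R=\Pi+(I-2\Pi)J ,
\]
where $J$ is the block-diagonal matrix of proximal maps and $\Pi$ replaces each block by the average of all blocks. In the variable $P^{-1/2}w$, the flow is $e^{-tB}$ with $B=P^{1/2}RP^{1/2}$. For a square matrix put $\Psi(B)=\min_{\omega\in\R}\sigma_{\min}(B-\ii\omega I)$.

\begin{lem}[cf.~\cite{wei}]\label{lem:wei}
For such problems, $1/(2\Psi(B))\le\tau(p)\le2\pi/\Psi(B)$.
\end{lem}
\begin{proof}
Take a complex unit vector $\psi$ with $\|(B-\ii\omega I)\psi\|=\Psi(B)$. Since $e^{-tB}$ is nonexpansive, $\|e^{-t(B-\ii\omega I)}\psi-\psi\|\le t\Psi(B)$, so $\|e^{-tB}\|\ge1-t\Psi(B)$. For the upper bound, let $\dot w=-Bw$ and $\chi(t)=\sin(\pi t/T)1_{[0,T]}(t)$. Then $(\frac d{dt}+B)(\chi w)=\dot\chi w$, and Plancherel's theorem gives $\Psi(B)^2\int\chi^2\|w\|^2\le\int\dot\chi^2\|w\|^2$. Hence $\Psi(B)\|w(T)\|\le(\pi/T)\|w(0)\|$.
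\end{proof}

\noindent\textbf{Two coupled oscillators:} Let $C_0$ be a large absolute constant, and suppose that $C_0m\le N\le\delta_0^2m^2$. Choose $c_1,c_2\in[1,2]$ and put $\theta_j=c_j/(\delta_0m)$. For $x=(\xi_1,\xi_2,\zeta_1,\zeta_2)\in\R^4$ define
\begin{equation}\label{eq:ex}
f_j(x)=\frac N2\,\frac{(\zeta_j+\theta_j\xi_j)^2}{1+\theta_j^2}\quad(j=1,2),\qquad
f_3(x)=\frac N2(\zeta_1^2+\zeta_2^2)+\frac{(\xi_1-\xi_2)^2}{2m}.
\end{equation}
These losses have $L=N$ and a positive definite sum. For $p\in[\frac12,1]^3$ put
\[
\mu=\sum_i\frac1{p_i}\in[3,6],\qquad \nu_j=\frac1{p_j}+\frac1{p_3}\in[2,4],\qquad \omega_j=\frac{\theta_j}{\sqrt{\mu\nu_j}} .
\]

\begin{lem}\label{lem:osc}
If $\omega_1=\omega_2$, then $\Psi(B)\lesssim1/N$. If $|\omega_1/\omega_2-1|\ge\delta_0/8$, then $\Psi(B)\gtrsim1/m$.
\end{lem}
\begin{proof}
\emph{Step 1: the slow subspace.} Let $J_1^0,J_2^0,J_3^0$ be the orthogonal projections onto $\{\zeta_1=0\}$, $\{\zeta_2=0\}$ and $\{\zeta=0\}$. They are proximal maps of indicator functions. Let $R^0$ and $B^0$ be the corresponding matrices. The kernel of $R^0$ consists of the points
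\[
y_1=(\xi,\lambda_1,0),\qquad y_2=(\xi,0,\lambda_2),\qquad y_3=(\xi,-\lambda_1,-\lambda_2),\qquad \xi,\lambda\in\R^2 .
\]
For these, $\|y\|_p^2=\mu\|\xi\|^2+\nu_1\lambda_1^2+\nu_2\lambda_2^2$. So $(\sqrt\mu\,\xi,\sqrt{\nu_1}\lambda_1,\sqrt{\nu_2}\lambda_2)$ are orthonormal coordinates on $\mathcal K=\ker B^0=P^{-1/2}\ker R^0$. Since $R^0$ is a fixed matrix, \eqref{eq:firm} gives
\begin{equation}\label{eq:gap}
\operatorname{Re}\ip{B^0\psi}{\psi}\ge\|R^0P^{1/2}\psi\|^2\gtrsim\|\psi\|^2\qquad\text{for }\psi\perp\mathcal K .
\end{equation}
The range of $B^0$ is orthogonal to $\mathcal K$, because $\ip{B^0\psi}{\psi+\psi'}\ge0$ for all real $\psi$ and all $\psi'\in\mathcal K$.

\emph{Step 2: reduction to four dimensions.} Let $e_{\xi_j},e_{\zeta_j}$ be the coordinate vectors. Both $\theta_j^2$ and $m^{-2}$ are $\mathcal O(1/N)$. Inverting $I+\nabla^2f_i$ therefore gives
\begin{align*}
J_j-J_j^0&=-\theta_j(e_{\zeta_j}e_{\xi_j}^T+e_{\xi_j}e_{\zeta_j}^T)+\mathcal O(1/N)\qquad(j=1,2),\\
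J_3-J_3^0&=-m^{-1}(e_{\xi_1}-e_{\xi_2})(e_{\xi_1}-e_{\xi_2})^T+\mathcal O(1/N).
\end{align*}
In particular, $\|B-B^0\|\lesssim N^{-1/2}$. On $\ker R^0$, the map $I-2\Pi$ sends $(\xi,\lambda)$ to $(-\xi,\lambda)$. So for $y,y'\in\ker R^0$,
\[
\ip{y'}{Ry}=\sum_{j=1}^2\theta_j(\xi_j'\lambda_j-\lambda_j'\xi_j)+\frac{(\xi_1'-\xi_2')(\xi_1-\xi_2)}m+\mathcal O\Big(\frac{\|y\|\|y'\|}N\Big).
\]
With respect to $\mathcal K\oplus\mathcal K^\perp$, this means that
\[
B=\begin{pmatrix}G+\mathcal O(1/N)&\mathcal O(N^{-1/2})\\ \mathcal O(N^{-1/2})&B_{22}\end{pmatrix},\qquad
G=G_0+\kappa\,\ell\ell^T,\qquad G_0=\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix},
\]
where $\Omega=\operatorname{diag}(\omega_1,\omega_2)$, $\kappa=1/(\mu m)$ and $\ell=(1,-1,0,0)^T$. For large $C_0$, \eqref{eq:gap} implies $\|(B_{22}-\ii\omega I)^{-1}\|\lesssim1$ for all real $\omega$. Block elimination, with factors $I+\mathcal O(N^{-1/2})$ on each side, then turns $B-\ii\omega I$ into
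$\operatorname{diag}(G-\ii\omega I+\mathcal O(1/N),\,B_{22}-\ii\omega I)$, uniformly in $\omega$. Therefore
\begin{equation}\label{eq:schur}
\min\{\Psi(G)-\mathcal O(1/N),\,1\}\lesssim\Psi(B)\lesssim\Psi(G)+1/N .
\end{equation}

\emph{Step 3: equal frequencies.} If $\omega_1=\omega_2$, then $(1,1,\ii,\ii)$ is an eigenvector of $G$ with eigenvalue $\ii\omega_1$. Thus $\Psi(G)=0$, and~\eqref{eq:schur} gives the first claim.

\emph{Step 4: separated frequencies.} We have $\omega_j\ge1/(5\delta_0m)$. Under the second hypothesis, the four eigenvalues $\pm\ii\omega_j$ of $G_0$ are therefore at least $1/(40m)$ apart. Its unit eigenvectors are orthogonal, and each has an inner product of modulus $1/\sqrt2$ with $\ell$.

Let $\psi$ be a unit vector and put $\epsilon=\|(G-\ii\omega I)\psi\|$. Taking the real part of the inner product with $\psi$ gives $\kappa|\ell^T\psi|^2\le\epsilon$. Hence $\|(G_0-\ii\omega I)\psi\|\le\epsilon+\sqrt{2\kappa\epsilon}$. Consider an eigenvector of $G_0$ whose eigenvalue is nearest to $\ii\omega$. The component of $\psi$ orthogonal to it has norm at most $80m(\epsilon+\sqrt{2\kappa\epsilon})$. If this quantity exceeds $1/4$, then $\epsilon\gtrsim1/m$. Otherwise
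\[
|\ell^T\psi|\ge\frac{\sqrt{15}}{4\sqrt2}-\frac{\sqrt2}4>0.3,
\]
and $\epsilon\ge0.09\kappa\gtrsim1/m$. So $\Psi(G)\gtrsim1/m$. As $N\ge C_0m$, the second claim follows from~\eqref{eq:schur} for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:marg} and scaling, it suffices to estimate $\tau(p)$ for $p\in[\frac12,1]^3$ with $\pmax=1$. If problems on disjoint groups of coordinates are added, then $\tau$ is the maximum over the summands. We always include the scalar summand $f_i(x)=x^2/(2m)$. Its matrix $R$ is symmetric with least eigenvalue $1/(m+1)$, so it has $\tau(p)\asymp m$ for all such $p$. We also use that $|p_1-p_2|\ge\delta_0$ implies $|\nu_1-\nu_2|\ge\delta_0$, and hence
\begin{equation}\label{eq:detune}
\big|(\nu_1/\nu_2)^{\pm1/2}-1\big|\ge\delta_0/8 .
\end{equation}

(a) Put $N(p)=\min\{\delta^2m^2,s\}$. Let $\mathcal P$ be the compact, possibly empty, set of those $p$ with $N(p)\ge C_0m$. For $p\in\mathcal P$, label the clients so that $p_1=\pmin$ and $p_2=1$. Take~\eqref{eq:ex} with $\delta_0=\delta$, $N=N(p)$ and $c_j=\sqrt{\nu_j(p)}$. Its frequencies are equal at $p$, and by~\eqref{eq:detune} they are separated at $\one$. Lemmas~\ref{lem:wei} and~\ref{lem:osc} give $\tau(\one)\lesssim m$, and $\Psi(B)\lesssim1/N(p)$ at $p$.

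Both $\Psi(B)$ and $N$ are continuous in the marginals. So the same problem has $\tau(q)\gtrsim N(q)$ for all $q$ near $p$, again with an absolute constant. Cover $\mathcal P$ by finitely many such neighborhoods, and add the corresponding problems to the scalar summand. The sum has $\tau(\one)\asymp m$ and $\tau(q)\gtrsim m+N(q)$ for every $q$. Theorem~\ref{thm:main} supplies the matching upper bound.

(b) Put $N=\min\{\delta_0^2m^2,s\}$. If $N<C_0m$, the scalar summand suffices. Otherwise add~\eqref{eq:ex} with $c_1=c_2=1$. The frequencies are equal at $\one$, so $\tau(\one)\gtrsim m+N$. If $|p_1-p_2|\ge\delta_0$, they are separated by~\eqref{eq:detune}, so $\tau(p)\asymp m$. Theorem~\ref{thm:main} with $p=(1-\delta_0,1,1)$ gives $H_1\lesssim m+N$.
\end{proof}

\begin{remark}
For constrained problems, retuning the penalty need not reproduce the speedup. In~\eqref{eq:ex}, take $c_1=c_2=1$ and replace the terms with coefficient $N$ by the indicators of their zero sets. Then $Y^\star=\{0\}$, and for $\eta=1$ the proof of Lemma~\ref{lem:osc} applies with $N=\delta_0^2m^2$. So the samplings in (b) still have $\pmax H\lesssim m$. Now take any $\eta$, and start the $\one$-flow at $y_i=(1,1,0,0)$. By symmetry, client $3$ always has $\xi_1=\xi_2$. All terms $\ip{x_i}{u_i}$ in~\eqref{eq:firm} then vanish, and
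$\frac d{dt}\|w\|^2=-2\|R(w)\|^2\ge-2\|R(y)\|^2\ge-\mathcal O(\theta_1^2)$.
Thus $H_1\gtrsim\delta_0^2m^2$ for every common penalty $\eta$.
\end{remark}

\section{Conclusion}
On a fixed convex problem, FedADMM with equal participation probabilities runs at the speed of the full-participation method on a slower clock. Unequal probabilities can distort this relation, in either direction, by a factor of order $1+\delta\sqrt{L/\eta}$ and no more. Our results concern exact local solves, independent rounds and the worst starting state. We have not determined whether the bounds remain sharp when $\pmin\ll\pmax$, or what replaces them when $F$ itself is nonconvex.

\begin{thebibliography}{99}
\bibitem{bast} N.~Bastianello, D.~Deplano, M.~Franceschelli, and K.~H. Johansson, ``Robust online learning over networks,'' arXiv:2309.00520, 2023.
\bibitem{friedrichs} H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan, and X.~Wang, ``The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle,'' \emph{J. Approx. Theory}, vol.~185, 2014.
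\bibitem{brezis} H.~Brezis, ``New results concerning monotone operators and nonlinear semigroups,'' \emph{RIMS K\^oky\^uroku}, vol.~258, 1975.
\bibitem{cp1} P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{cp2} P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping II: Mean-square and linear convergence,'' arXiv:1704.08083, 2017.
\bibitem{ccp} D.~Cortild, C.~Cartis, and J.~Peypouquet, ``Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance,'' arXiv:2604.22581, 2026.
\bibitem{daiyan} S.~Dai and M.~Yan, ``Federated optimization under averaged strong convexity assumption,'' arXiv:2611.39302, 2026.
\bibitem{ibch} F.~Iutzeler, P.~Bianchi, P.~Ciblat, and W.~Hachem, ``Asynchronous distributed optimization using a randomized alternating direction method of multipliers,'' in \emph{IEEE Conference on Decision and Control}, 2013.
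\bibitem{lipong} G.~Li and T.~K. Pong, ``Douglas--Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{fedavg} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{tp} A.~Themelis and P.~Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
\bibitem{feddr} Q.~Tran-Dinh, N.~Pham, D.~Phan, and L.~Nguyen, ``FedDR: Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization,'' in \emph{NeurIPS}, 2021.
\bibitem{villani} C.~Villani, ``Hypocoercivity,'' \emph{Mem. Amer. Math. Soc.}, vol.~202, 2009.
\bibitem{fedadmm} H.~Wang, S.~Marella, and J.~Anderson, ``FedADMM: A federated primal-dual algorithm allowing partial participation,'' arXiv:2203.15104, 2022.
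\bibitem{wei} D.~Wei, ``Diffusion and mixing in fluid flow via the resolvent estimate,'' \emph{Sci. China Math.}, vol.~64, 2021.
\bibitem{fedpd} X.~Zhang, M.~Hong, S.~Dhople, W.~Yin, and Y.~Liu, ``FedPD: A federated learning framework with adaptivity to non-IID data,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.
\end{thebibliography}
\end{document}
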